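# On the Limits of Robust Output Regulation by Continuous, Hybrid and Causal Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear internal model keeps the steady-state error at zero under small changes of the plant's parameters. Bin, Astolfi and Marconi showed by an example that no smooth finite-dimensional regulator does the same under nonlinear perturbations, and left open whether hybrid or infinite-dimensional regulators can. We study this question for normal forms with hyperbolic zero dynamics, requiring uniform convergence over a compact invariant set of the exosystem. We prove three necessary conditions for robustness to $\mathcal C^0$-small perturbations. For continuous finite-dimensional regulators, all exogenous signals must be constant. For a non-minimum-phase plant and a finite-dimensional hybrid regulator that can be restarted anywhere in its operating domain, they must be periodic with bounded periods. For a non-minimum-phase plant and an arbitrary causal regulator, they must be backward recurrent. The three conditions are also sufficient for stabilizable and detectable linear nominal plants of unit relative degree, under drift perturbations with small amplitude and small Lipschitz constant in the plant's state. Finally, for non-minimum-phase plants driven by two incommensurate frequencies, hybrid regulation under $\mathcal C^k$-small perturbations forces a logarithmic modulus of stability, whose optimal exponent we determine.

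## I. Introduction

### A. Problem Overview

Consider the system

$$
\begin{aligned}
\dot w&=s(w),\\
\dot\zeta&=\varphi(w,\zeta,e)+\Delta_1(w,\zeta,e),\\
\dot e&=q(w,\zeta,e)+b(w,\zeta,e)u+\Delta_2(w,\zeta,e).
\end{aligned}\tag{1}
$$

Here $w$ is the exogenous signal, $x=(\zeta,e)\in\mathbb R^n\times\mathbb R^m$ is the plant's state, $u\in\mathbb R^m$ is the control, and $\Delta=(\Delta_1,\Delta_2)$ is unknown. We look for one regulator that keeps the state bounded and steers $e$ to zero for every small $\Delta$.

For linear systems and linear perturbations, the problem is solved by the internal model principle [3], [4]. For nonlinear minimum-phase systems, a continuous regulator exists in the nominal case under mild assumptions [5]. It was conjectured in [2] that finite-dimensional regulators cannot in general be robust. Bin, Astolfi and Marconi then proved the following [1, Thm. 5]: *there are problems for which no regulator*

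$$
\dot x_c=f_c(x_c,y),\qquad u=h_c(x_c,y),\qquad x_c\in\mathbb R^{n_c},\tag{2}
$$

*with measurement $y$ and $f_c,h_c\in\mathcal C^1$, achieves asymptotic regulation robustly in the $\mathcal C^0$ topology.* A related obstruction for linear internal models of time-varying systems was recently obtained in [6].

The counterexample of [1] is an integrator with a matched periodic disturbance. A sliding mode rejects such a disturbance [7], and infinite-dimensional internal models also give exact regulation of periodic minimum-phase problems [8]. Accordingly, the conclusions of [1] ask whether hybrid control recovers robustness, and point to infinite-dimensional regulators as another possibility. The proof in [1] counts the dimension of the family of inputs that (2) generates when $e=0$. It does not reach either class, since even a sliding mode generates an infinite-dimensional family.

### B. A Motivating Example

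Consider the plant

$$
\dot\zeta=\zeta+e+p(w),\qquad \dot e=\zeta+w_1+u,\tag{3}
$$

where $p$ is small and unknown. Holding $e$ at zero is easy. However, $\zeta$ then stays bounded only if

$$
\zeta(t)=-\int_0^\infty \exp(-\sigma)\,p(w(t+\sigma))\,d\sigma .
$$

The regulator must therefore predict $p(w(\cdot))$. Whether it can do so depends on the exosystem.

- **(E1)** For a harmonic oscillator on a circle, no continuous regulator is robust, but a hybrid one is.
- **(E2)** For two oscillators with irrational frequency ratio, on their invariant torus, no restartable hybrid regulator is robust, but a regulator with unlimited memory is.
- **(E3)** For the Duffing oscillator $\dot w_1=w_2$, $\dot w_2=w_1-w_1^3$, on an energy sublevel set containing its homoclinic loops, no causal regulator is robust.

In all three cases, each perturbed plant is regulated by a static feedback of $(w,\zeta,e)$ if $p$ is known. The obstruction thus comes from the uncertainty.

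### C. Contributions and Organization of the Paper

Theorem 1 extends the negative result of [1] to continuous, hybrid and arbitrary causal regulators, and gives a necessary condition on the exosystem for each class. The last two conditions concern non-minimum-phase plants, and the hybrid one assumes restartability. Theorem 2 shows that the conditions are exact for linear nominal plants satisfying Assumption 2. For these plants, it answers the question on hybrid control raised in [1]. Theorem 3 gives a quantitative obstruction under smooth perturbations for (E2), without assuming restartability. Proposition 1 shows that its exponent is optimal.

The link between unstable zero dynamics and preview is classical. It underlies the obstruction to tracking an open set of references in [9], and stable inversion in [10]. Lemma 1 is a quantitative form of this idea. What we add is a determination of when a deterministic, measured exosystem leaves enough unpredictability to defeat each class of regulators. Other borrowed techniques are credited where they are used.

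Sections II and III fix the setting. Sections IV and V contain the necessary and the sufficient conditions, and Section VI treats smooth perturbations.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for Euclidean and induced norms, and $\operatorname{sat}_a$ for the projection onto $[-a,a]$. We let $\operatorname{Sgn}(z)=\{z/|z|\}$ for $z\ne0$, and let $\operatorname{Sgn}(0)$ be the closed unit ball.

### B. Exosystems and Recurrence

The map $s$ is locally Lipschitz, and $w$ evolves in a nonempty compact set $W$, invariant in both time directions. The flow on $W$ is denoted by $\phi_t$. We call $W$:

- *static* if $s=0$ on $W$;
- *uniformly periodic* if there is $T^*>0$ such that each $w\in W$ satisfies $\phi_Tw=w$ for some $T\in(0,T^*]$;
- *recurrent* if $\liminf_{t\to\infty}|\phi_{-t}w-w|=0$ for each $w\in W$.

Each property implies the next. The third is the backward part of Poisson stability, a standing assumption in [11].

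## III. The Framework

### A. Plants and Perturbations

The maps $\varphi,q,b$ are continuous. We express hyperbolicity of the zero dynamics through an indefinite quadratic form, as in dominance theory [12].

**Assumption 1.** The map $\varphi$ is $\ell$-Lipschitz in $x$. There are $\mu>0$ and a symmetric matrix $P$, with $|P|\le1$, such that, for all $w\in W$ and all $\zeta,\zeta'$,

$$
(\zeta'-\zeta)^\top P\big(\varphi(w,\zeta',0)-\varphi(w,\zeta,0)\big)\ge\mu|\zeta'-\zeta|^2 .
$$

The plant is *non-minimum phase* if $P$ has a positive eigenvalue. In that case we fix a unit vector $v$ with $\kappa:=v^\top Pv>0$.

Perturbations are continuous maps, measured by

$$
\|\Delta\|:=\sup_{w,x}|\Delta(w,x)|+\sup_{w,\,x\ne x'}\frac{|\Delta(w,x)-\Delta(w,x')|}{|x-x'|}.
$$

When $\Delta$ depends only on $w$, this is the $\mathcal C^0$ norm. For a scalar function $p$ on $W$, "the perturbation $p$" means $\Delta=(p(w)v,0)$.

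### B. Regulators

We allow the measurement $y=(w,\zeta,e)$, so the negative results also cover every partial measurement.

A *causal regulator* is any set of signal triples $(x_c,y,u)$, defined on intervals $[0,t]$, that is closed under restriction to shorter intervals $[0,t']$. The input $u$ is integrable and $x_c$ takes values in $\mathbb R^{n_c}$, with $n_c\ge0$. The vector $x_c$ only lists the variables required to stay bounded. The regulator may have unlimited further memory, and may be time-varying or nondeterministic.

A causal regulator is *continuous* if it consists of the trajectories of (2) with $f_c,h_c\in\mathcal C^0$. It is *hybrid* if it consists of the trajectories of a hybrid inclusion [13]

$$
\begin{aligned}
(\dot x_c,u)&\in F_c(x_c,y), &(x_c,y)&\in C_c,\\
x_c^+&\in G_c(x_c,y), &(x_c,y)&\in D_c .
\end{aligned}\tag{4}
$$

We read these in ordinary time: at a jump instant, $x_c(t)$ may be any of the values taken at that instant. No regularity is imposed on the data of (4). Thus (4) covers discontinuous, sliding-mode, sampled-data and reset regulators of finite order.

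A *$\Delta$-solution* is a triple of the regulator that satisfies (1) almost everywhere. We put $\xi:=(x,x_c)$. A *complete* solution is defined on $[0,\infty)$, and all its restrictions to intervals $[0,t]$ are solutions. Two facts follow from the definitions.

- **(S1)** If $p=p'$ on $w([0,\tau])$, a $p'$-solution restricted to $[0,\tau]$ is a $p$-solution.
- **(S2)** For a hybrid regulator, discarding an initial time interval from a solution gives another solution.

### C. Robustness

**Definition 1.** A regulator *regulates $\Delta$ from* a nonempty compact set $\Xi$ if the $\Delta$-solutions starting in $W\times\Xi$ satisfy the following.

- **(R1)** One starts at each point of $W\times\Xi$, and each has a complete prolongation.
- **(R2)** There is a compact set containing $\xi(t)$ for all these solutions and all $t$ beyond a common time.
- **(R3)** $e(t)\to0$, uniformly over these solutions.

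The regulator is *robust* if, for some $\epsilon>0$ and some $\Xi$, it regulates from $\Xi$ every $\Delta$ with $\|\Delta\|<\epsilon$.

Condition (R1) makes forward completeness explicit. Conditions (R2) and (R3) follow from the notion of asymptotic regulation in [1], with initial set $W\times\Xi$. Indeed, that notion requires uniform ultimate boundedness and $e=0$ on the limit set, which attracts uniformly.

**Definition 2.** A hybrid regulator is *robust with restart* if there are $\epsilon>0$ and a nonempty open or closed set $\mathcal D$ with the following property. It regulates every $\Delta$ with $\|\Delta\|<\epsilon$ from every nonempty compact $\Xi\subset\mathcal D$, and the compact set in (R2) can be taken inside $\mathcal D$.

In other words, the states reached in operation are admissible initial states. This holds for every globally robust regulator. It also holds for a robust regulator, with $\mathcal D=\Xi$, if the perturbed limit sets lie in $W\times\operatorname{int}\Xi$. Neither definition requires uniformity in $\Delta$.

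## IV. Obstructions to Robust Regulation

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If a continuous regulator is robust, then $W$ is static.*

*(b) If the plant is non-minimum phase and a hybrid regulator is robust with restart, then $W$ is uniformly periodic.*

*(c) If the plant is non-minimum phase and a causal regulator is robust, then $W$ is recurrent. More precisely, if $W$ is not recurrent, there is a $\mathcal C^\infty$ function $\bar p$ such that, for each $a>0$, no causal regulator regulates both $0$ and $a\bar p$ from the same set.*

*These conclusions hold even if robustness is required only for perturbations depending on $w$ alone.*

The proof uses the following lemma, proved in Appendix A. It states that an unforeseen pulse causes an error proportional to its height.

**Lemma 1.** *Let Assumption 1 hold and let the plant be non-minimum phase. There are $h\in(0,1]$, an integer $H\ge2$ and $c>0$ with the following property. Let $a>0$ and $\tau\ge0$. Consider two bounded trajectories $(\zeta,e)$ and $(\zeta',e')$ of (1) on $[\tau,\infty)$, with perturbations $p$ and $p'$, the same $w(\cdot)$, and $\zeta(\tau)=\zeta'(\tau)$. Suppose that $\beta(t):=(p'-p)(w(\tau+t))/a$ satisfies*

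$$
\begin{gathered}
0\le\beta\le1\ \text{on }[0,h],\qquad \beta=1\ \text{on }[h/4,3h/4],\\
\beta=0\ \text{on }[h,H],\qquad |\beta|\le2\ \text{on }[H,\infty).
\end{gathered}\tag{5}
$$

*Then $\sup_{t\ge\tau}\max\{|e(t)|,|e'(t)|\}>ca$.*

*Proof of Theorem 1.*

**(a)** Suppose that $s(\bar w)\ne0$. Choose $t_1>0$ such that $t\mapsto\phi_t\bar w$ is injective on $[0,t_1]$. For $i\in\mathbb N$, let $\mathcal U_i$ be the set of functions

$$
t\mapsto-(q+b\,h_c)\big(\phi_t\bar w,\xi(t)\big),\qquad t\in[0,t_1],
$$

where $\xi$ ranges over the $i$-Lipschitz curves bounded by $i$. By the Arzelà–Ascoli theorem, $\mathcal U_i$ is compact in $\mathcal C^0([0,t_1],\mathbb R^m)$, hence nowhere dense. Baire's theorem gives $g\notin\bigcup_i\mathcal U_i$ with $\sup|g|<\epsilon$. By Tietze's theorem and a radial truncation, there is a continuous $\Delta_2(w)$ with $\Delta_2(\phi_t\bar w)=g(t)$ on $[0,t_1]$ and $\sup|\Delta_2|<\epsilon$. Put $\Delta_1=0$.

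For each $j\in\mathbb N$, take a complete solution with $w(0)=\phi_{-j}\bar w$ and $\xi(0)\in\Xi$. By (R2) and continuity of the vector field, the curves $\xi(j+\cdot)$ on $[0,t_1]$ are uniformly bounded and uniformly Lipschitz for large $j$. A subsequence converges uniformly, and its limit has $e=0$ by (R3). Passing to the limit in the integrated equation for $e$ gives $g\in\mathcal U_i$ for some $i$, a contradiction.

**(b)** Suppose that $W$ is not uniformly periodic. Given finitely many compact orbit segments, there is an injective orbit segment of any prescribed duration that is disjoint from them. Indeed, if some orbit is not periodic, the given segments occupy only a bounded set of times on it. Otherwise the least periods are unbounded, and we use a new orbit of sufficiently large period.

Fix $\xi_0\in\mathcal D$. Choose compact sets $\xi_0\in\Xi_1\subset\Xi_2\subset\cdots\subset\mathcal D$ such that every compact subset of $\mathcal D$ lies in one of them. Put $a_i:=2^{-i-1}\epsilon$ and $p_0:=0$. Given $p_{i-1}$, we make three choices.

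1. By (R3), choose $\tau_i$ such that every $p_{i-1}$-solution from $W\times\Xi_i$ satisfies $|e(t)|\le ca_i$ for $t\ge\tau_i$.
2. Choose $w^i$ such that the segment $\Gamma_i:=\phi_{[0,\tau_i+H]}w^i$ is injective and disjoint from $\Gamma_1,\dots,\Gamma_{i-1}$.
3. Choose a continuous $\beta_i:W\to[0,1]$ equal to one on $\phi_{[\tau_i+h/4,\,\tau_i+3h/4]}w^i$. Require it to vanish on $\Gamma_1,\dots,\Gamma_{i-1}$, on $\phi_{[0,\tau_i]}w^i$ and on $\phi_{[\tau_i+h,\,\tau_i+H]}w^i$.

Set $p_i:=p_{i-1}+a_i\beta_i$. The uniform limit $p$ of the $p_i$ is continuous, and all these functions are bounded by $\epsilon/2$.

The regulator regulates $p$ from $\{\xi_0\}$. Hence there are $i$ and $t_0$ such that all $p$-solutions from $W\times\{\xi_0\}$ satisfy $\xi(t)\in\Xi_i$ and $|e(t)|\le ca_i$ for $t\ge t_0$. Start a complete one at $w(0)=\phi_{-t_0}w^i$ and discard $[0,t_0)$. By (S2), we obtain a bounded complete $p$-solution that starts in $\{w^i\}\times\Xi_i$ and has $|e|\le ca_i$ at all times.

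On $\Gamma_i$ we have $p-p_{i-1}=a_i\beta_i$, which vanishes along this solution up to time $\tau_i$. By (S1), its restriction to $[0,\tau_i]$ is a $p_{i-1}$-solution from $W\times\Xi_i$. Prolong that restriction to a complete $p_{i-1}$-solution. It is bounded, and step 1 gives $|e(t)|\le ca_i$ for $t\ge\tau_i$.

The two solutions agree at $\tau_i$. Step 3 and $|p-p_{i-1}|\le2a_i$ give (5) with $a=a_i$. This contradicts Lemma 1.

**(c)** Let $\bar w$ lie outside its own $\alpha$-limit set. That set is closed and invariant, so it misses the whole orbit of $\bar w$. The orbit is also injective. Therefore the compact sets

$$
\overline{\phi_{(-\infty,0]}\bar w}\ \cup\ \phi_{[h,H]}\bar w
\qquad\text{and}\qquad
\phi_{[h/4,3h/4]}\bar w
$$

are disjoint. Choose a compactly supported $\mathcal C^\infty$ function $\bar p$ with values in $[0,1]$, equal to zero on the first set and to one on the second.

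Suppose that a regulator regulates $0$ and $a\bar p$ from $\Xi$. Choose $\tau$ such that, in both cases, all solutions from $W\times\Xi$ have $|e(t)|\le ca$ for $t\ge\tau$. Take a complete $a\bar p$-solution with $w(0)=\phi_{-\tau}\bar w$ and $\xi(0)\in\Xi$. By (S1) and (R1), its restriction to $[0,\tau]$ has a complete prolongation for the unperturbed plant. Both solutions have bounded $x$, and they contradict Lemma 1. ∎

**Remark 1.** Part (a) does not use Assumption 1. If the orbit of $\bar w$ is periodic, its proof needs only one bounded solution with $e\to0$, shifted by multiples of the period. Thus the counterexample of [1], in which $w(0)$ is fixed, also excludes merely continuous regulators.

**Remark 2.** Part (c) applies to (3) with (E3), because the $\alpha$-limit set of a homoclinic point is the origin. For forward complete closed loops, [1, Thm. 5] therefore remains true without smoothness or finite dimension of the regulator, and with $\mathcal C^0$ replaced by $\mathcal C^\infty$. Here uniformity over $w(0)\in W$ is essential to the proof.

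**Remark 3.** Parts (b) and (c) do not use the form of the equation for $e$. They hold for any relative degree, provided that $\zeta$ is driven only by $w$ and $e$.

## V. Robust Regulators for Linear Nominal Plants

We now show that the three conditions cannot be strengthened.

**Assumption 2.** We have $\varphi=A\zeta+Be+d_1^\circ(w)$, $q=C\zeta+De+d_2^\circ(w)$ and $b=I$, with $d^\circ$ continuous. The matrix $A$ has no eigenvalue on the imaginary axis, $(A,B)$ is stabilizable, and $(C,A)$ is detectable.

Solving Lyapunov equations on the stable and unstable blocks of $A$ gives Assumption 1. The resulting $P$ has a positive eigenvalue exactly when $A$ is not Hurwitz.

**Theorem 2.** *Let Assumption 2 hold.*

*(a) A robust continuous regulator exists if and only if $W$ is static.*

*(b) A hybrid regulator that is robust with restart exists if and only if $A$ is Hurwitz or $W$ is uniformly periodic.*

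*(c) A robust causal regulator exists if and only if $A$ is Hurwitz or $W$ is recurrent.*

*In each case, one regulator and one $\epsilon$ serve all compact sets of initial plant states. The regulator in (b) has at most $2n+3$ states and gives exponential convergence of $e$. It measures only $e$ if $A$ is Hurwitz or the orbits in $W$ have a common period.*

The proof is in Appendix B. Sufficiency in (a), and for Hurwitz $A$, rests on classical integral action [4] and sliding modes [7]. In the periodic case, a sliding mode holds $e=0$ for one period. The change of an observer's state over that period reveals the distance of $\zeta$ from its unknown steady state, and an excursion of $e$ then corrects it. The alternation of phases is borrowed from act-and-wait delayed feedback [14]. The regulator in (c) combines stable inversion [10] with repetitive control [15], using a variable delay.

## VI. Hybrid Regulators under Smooth Perturbations

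The perturbation constructed for Theorem 1(b) is only continuous. For smooth perturbations, finite dimension limits the stability of the steady state instead.

Consider (E2). We identify the product of two unit circles with $W=\mathbb R^2/\mathbb Z^2$, so that

$$
\phi_tw=w+t(1,\alpha),\qquad \alpha\notin\mathbb Q.\tag{6}
$$

Let $\|p\|_k$ be the largest supremum norm of the angular derivatives of $p$ of order at most $k$.

If a hybrid regulator regulates $p$ from $\Xi$, let $\Omega_p$ be its limit set. It consists of all limits of $(w,\xi)(t_j)$, with $t_j\to\infty$, along sequences of solutions from $W\times\Xi$, and it is compact. Define $S_p(\delta)$ as the supremum of $|e(t)|$ over all $p$-solutions starting within distance $\delta$ of $\Omega_p$. Set $S_p(\delta)=\infty$ if one of them has no complete prolongation with bounded $x$. Exponential stability of $\Omega_p$, with complete solutions, would give $S_p(\delta)=O(\delta)$.

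We write $\lambda:=\log(1/\delta)$.

**Theorem 3.** *Let Assumption 1 hold, let the plant be non-minimum phase, and let the exosystem be (6). Fix an integer $k\ge1$, $\epsilon>0$, a hybrid regulator and a set $\Xi$.*

*(i) If every $p\in\mathcal C^k$ with $\|p\|_k<\epsilon$ is regulated from $\Xi$, then one of them satisfies*

$$
\limsup_{\delta\to0}\ S_p(\delta)\,\lambda^k\log\lambda>0 .
$$

*(ii) If every $p\in\mathcal C^\infty$ with $\|p\|_k<\epsilon$ is regulated from $\Xi$, then one of them satisfies $\limsup_{\delta\to0}S_p(\delta)/\delta^\gamma=\infty$ for all $\gamma>0$.*

The proof combines Lemma 1 with a packing by bump functions of the kind used in [16].

*Proof.* Infinitely many reduced fractions $N/Q$ satisfy $|\alpha-N/Q|<1/(2Q^2)$ [17, Thm. 183]. For such $Q$, the points $j\alpha$, $0\le j<Q$, are more than $1/(2Q)$ apart modulo one. Choose such denominators with

$$
Q_1\ge8H,\qquad Q_{i+1}\ge2Q_i,\qquad \log Q_i\ge2^i .
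$$

Let $J_i$ be the set of multiples of $H$ in $[Q_i/2,Q_i-H]$, and let $J=\bigcup_iJ_i$. The sets $J_i$ are disjoint and ordered, and $Q_i/(4H)\le\#J_i\le Q_i$.

*The perturbations.* Choose smooth $\chi_1,\chi_2$ with values in $[0,1]$, compactly supported in $(0,h)$ and $(-1/4,1/4)$ respectively. Require $\chi_1=1$ on $[h/4,3h/4]$ and $\chi_2(0)=1$. For $j\in J_i$, define

$$
\beta_j\big(t,(j+t)\alpha+\vartheta\big):=\chi_1(t)\chi_2(Q_i\vartheta),\qquad 0\le t<1,\quad|\vartheta|\le\tfrac12 .
$$

For fixed $i$, these smooth functions have disjoint supports and $\|\beta_j\|_r=O(Q_i^r)$ for each $r$. Moreover,

$$
\beta_j(\phi_t0)=\chi_1(t-j),\qquad 0\le t\le Q_i.\tag{7}
$$

Put $a_i:=\epsilon'Q_i^{-k}/\log Q_i$ in case (i), and $a_i:=\epsilon'\exp(-\sqrt{Q_i})$ in case (ii). In both cases $a_{i+1}\le a_i/2$. For $\sigma\in\{0,1\}^J$, set

$$
p_\sigma:=\sum_i a_i\sum_{j\in J_i}\sigma_j\beta_j .
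$$

For small $\epsilon'>0$, all $p_\sigma$ are in $\mathcal C^k$ with $\|p_\sigma\|_k<\epsilon$. In case (ii) they are in $\mathcal C^\infty$.

Let $n_\xi:=\dim\xi$ and $\delta_i:=2^{-\#J_i/(2n_\xi)}$. Since $\log(1/\delta_i)$ is comparable to $Q_i$, both assertions follow if, for some $\sigma$,

$$
S_{p_\sigma}(\delta_i)>ca_i\quad\text{for infinitely many }i.\tag{8}
$$

*Two nearby steady states.* Suppose that (8) fails for every $\sigma$. Then $\{0,1\}^J$ is the union of the sets

$$
E_N:=\big\{\sigma:\ |\xi|\le N\text{ on }\Omega_{p_\sigma},\ \ S_{p_\sigma}(\delta_i)\le ca_i\ \text{for all } i\ge N\big\},\qquad N\in\mathbb N.
$$

By Baire's theorem, some $E_N$ is dense in a cylinder. For every large $i$, it therefore contains $2^{\#J_i}$ sequences that agree on $J_1\cup\dots\cup J_{i-1}$ and are pairwise different on $J_i$.

For each of these sequences, take complete solutions with $w(0)=\phi_{-l}0$ and $\xi(0)\in\Xi$. Let $\xi_\sigma$ be an accumulation point of their values $\xi(l)$ as $l\to\infty$. Then $(0,\xi_\sigma)\in\Omega_{p_\sigma}$.

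The ball $|\xi|\le N$ is covered by $O(\delta_i^{-n_\xi})=O(2^{\#J_i/2})$ sets of diameter at most $\delta_i/2$. For large $i\ge N$, two of the sequences thus satisfy $|\xi_\sigma-\xi_{\sigma'}|\le\delta_i/2$. Let $j\in J_i$ be their first difference, labeled so that $\sigma_j=0$ and $\sigma'_j=1$.

*The contradiction.* By (S2), there is a complete $p_{\sigma'}$-solution with bounded $x$, $w(0)=0$ and $|\xi(0)-\xi_{\sigma'}|\le\delta_i/2$. Its error is at most $S_{p_{\sigma'}}(\delta_i)\le ca_i$. By (7) and (S1), its restriction to $[0,j]$ is a $p_\sigma$-solution starting within $\delta_i$ of $\Omega_{p_\sigma}$. This restriction has a complete prolongation with bounded $x$ and error at most $ca_i$.

By (7), $(p_{\sigma'}-p_\sigma)(\phi_{j+t}0)=a_i\chi_1(t)$ on $[0,H]$. Also $|p_{\sigma'}-p_\sigma|\le2a_i$ everywhere. This contradicts Lemma 1 and proves (8). ∎

The next result, proved in Appendix C, shows that the exponent $k$ is optimal. It stores past samples in a Cantor set, a coding device familiar from analog computation [18].

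**Proposition 1.** *Consider (3) and (6) with $\alpha=\sqrt2$. For every $k\ge1$, a hybrid regulator with four states regulates every $p$ with $\|p\|_k\le1$ from every compact set of initial states, and satisfies*

$$
S_p(\delta)=O\big((\log\lambda/\lambda)^k\big)\qquad\text{as }\delta\to0.
$$

In particular, robustness to $\mathcal C^k$-small perturbations $p$ does not force periodicity. Remark 4 in Appendix C shows that robustness to $\mathcal C^0$-small perturbations $p$ does not force it either if restart is not required.

## VII. Conclusions

For the plants of Assumption 2, the existence of a robust regulator is decided by the zero dynamics and by the recurrence of the exosystem, as summarized in Table I.

**Table I.** Necessary and sufficient conditions on $W$ under Assumption 2.

| Regulator | $A$ Hurwitz | $A$ not Hurwitz |
|---|---|---|
| Continuous, finite-dimensional | static | static |
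| Hybrid, finite-dimensional, with restart | no condition | uniformly periodic |
| Causal | no condition | recurrent |

Necessity holds for all nonlinear plants satisfying Assumption 1. Sufficiency is proved here only for linear nominal plants, with the exosystem and the input gain unperturbed. Its extension to nonlinear nominal plants is left open, as is the gap in the power of $\log\lambda$ between Theorem 3 and Proposition 1.

## Appendix

### A. Proof of Lemma 1

Put $h:=\min\{1,\kappa/(192\ell)\}$. Choose $\gamma\in(0,\kappa/48]$ and an integer $H\ge2$ such that

$$
\frac{2}{\mu^2}\Big(\gamma^2+4\exp(-\mu(H-h))\Big)<\frac{\kappa h^2}{8}.\tag{9}
$$

Let $c:=\gamma/(2\ell)$. Take $\tau=0$ and suppose that $|e|,|e'|\le ca$. Then $z:=(\zeta'-\zeta)/a$ is bounded, $z(0)=0$, and

$$
\dot z=\psi+\beta v+r,\qquad |\psi|\le\ell|z|,\quad z^\top P\psi\ge\mu|z|^2,\quad |r|\le\gamma,
$$

where $\psi:=(\varphi(w,\zeta',0)-\varphi(w,\zeta,0))/a$.

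Since $\ell h\le1/2$ and $\gamma\le1$, integration gives $|z|\le4h$ on $[0,h]$. Hence $z(h)=\theta v+z_1$, with $\theta=\int_0^h\beta\in[h/2,h]$ and $|z_1|\le h(4\ell h+\gamma)\le\kappa h/24$. The function $V:=z^\top Pz$ therefore satisfies

$$
V(h)\ge\kappa h^2/4-3h|z_1|\ge\kappa h^2/8 .
$$

On the other hand, Young's inequality and $V\le|z|^2$ give

$$
\dot V\ge2\mu|z|^2-2|z|(|\beta|+\gamma)\ge\mu V-\frac2\mu(\beta^2+\gamma^2).
$$

Multiply by $\exp(-\mu(t-h))$ and integrate over $[h,\infty)$. Since $V$ is bounded, (5) shows that $V(h)$ is at most the left side of (9). This is a contradiction. ∎

### B. Proof of Theorem 2

Necessity follows from Theorem 1. For sufficiency, let $\|\Delta\|<\epsilon\le1$, where $\epsilon$ will be small in terms of the nominal data only. The map $d:=d^\circ+\Delta$ is $\epsilon$-Lipschitz in $x$ and has a bound independent of $\Delta$.

Let $G$ be the exponentially decaying Green function of $A$. Thus, for bounded $f$, the bounded solution of $\dot\zeta=A\zeta+f$ on $\mathbb R$ is $G*f$. If $\epsilon\|G\|_{L^1}<1$, the contraction principle gives a continuous $Z:W\to\mathbb R^n$ with

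$$
Z(w)=\int_{\mathbb R}G(-t)\,d_1^*(\phi_tw)\,dt,\qquad d^*(w):=d(w,Z(w),0).\tag{10}
$$

With $z:=\zeta-Z(w)$ and $\tilde d:=d-d^*$, we obtain

$$
\dot z=Az+Be+\tilde d_1,\qquad|\tilde d|\le\epsilon|(z,e)|.\tag{11}
$$

By the Hautus test, there are $K_1,K_2$ making

$$
A_K:=\begin{pmatrix}A&B\\C+K_1&D+K_2\end{pmatrix}
$$

Hurwitz. If $\Delta$ were known, $u=K_1z+K_2e-CZ(w)-d_2^*(w)$ would thus regulate the plant for small $\epsilon$. The regulators below do not use $\Delta$.

**1) Static $W$.** Append $\dot\eta=e$. Since $A$ is invertible, the Hautus test shows that the linear part of the extended system is stabilizable, and detectable from $(e,\eta)$. Apply a linear stabilizing dynamic output feedback. For small $\epsilon$, a quadratic Lyapunov function shows that the perturbed closed loop is a contraction, uniformly in the constant $w$. Its equilibrium is bounded uniformly in $w$ and has $e=\dot\eta=0$. This proves (a).

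**2) The sliding mode.** Choose $L$ such that $A_L:=A-LC$ is Hurwitz. For a continuous, piecewise $\mathcal C^1$ reference $r$, use

$$
\begin{aligned}
\dot\chi&=A_L\hat\zeta+(B-LD)e-Lu,\qquad\hat\zeta:=\chi+Le,\\
u&\in-C\hat\zeta-De+\dot r-\rho\operatorname{Sgn}(e-r).
\end{aligned}\tag{12}
$$

The observer error $\tilde\zeta:=\zeta-\hat\zeta$ satisfies

$$
\dot{\tilde\zeta}=A_L\tilde\zeta+d_1-Ld_2,\qquad
\dot e-\dot r\in C\tilde\zeta+d_2-\rho\operatorname{Sgn}(e-r).
$$

We can choose $\rho$, independently of $\Delta$ and of the initial state, so that eventually $|C\tilde\zeta+d_2|\le\rho-1$. Then $e=r$ after a finite time, which is uniform on compact sets of initial states.

For the references used below, the flow map is upper semicontinuous, with nonempty compact convex values and linear growth. Jumps, when present, are separated by a fixed positive time. Hence solutions exist, can be prolonged indefinitely, and are uniformly bounded on bounded time intervals.

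If $A$ is Hurwitz, take $r=0$. Then $e$ vanishes in finite time and all states are uniformly ultimately bounded. This proves (b) and (c) in that case.

**3) Uniformly periodic $W$.** The set $\mathcal T(w):=\{T\in[T^*,2T^*]:\phi_Tw=w\}$ is nonempty. If there is a common period, call it $T^*$ and use $\mathcal T\equiv\{T^*\}$, so that $w$ need not be measured.

We choose $T_a>0$ and $R\in\mathcal C^1([0,T_a],\mathbb R^{m\times n})$, vanishing at both endpoints, and put

$$
\Theta:=\exp(AT_a)+\int_0^{T_a}\exp(A(T_a-t))BR(t)\,dt .
$$

We require

$$
|\Theta\exp(AT)|\le\tfrac12\quad(T^*\le T\le2T^*),\qquad|\exp(A_Lt)|\le\tfrac12\quad(t\ge T_a).
$$

To achieve this, take $F$ with $A+BF$ Hurwitz. The choice $R(t)=F\exp((A+BF)t)$ gives $\Theta=\exp((A+BF)T_a)$. It suffices to take $T_a$ large and then cut $R$ off sufficiently close to the endpoints.

Besides $\chi$, the regulator has a mode, a timer $\tau$, a variable $T\in[T^*,2T^*]$ and a register $\nu\in\mathbb R^n$. It alternates between two modes, resetting $\tau$ at each switch.

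- *Wait.* On entry, set $T^+\in\mathcal T(w)$ and $\nu^+=\hat\zeta$. Apply $r=0$ for time $T$.
- *Act.* On entry, set $\nu^+=(I-\exp(-AT))^{-1}(\hat\zeta-\nu)$. Apply $r=R(\tau)\nu$ for time $T_a$.

The inverse exists by hyperbolicity. Let $\mathcal D$ be the closed set of all states whose mode, timer and $T$ are in their ranges.

Define

$$
Y(w):=\int_0^\infty\exp(A_Lt)(d_1^*-Ld_2^*)(\phi_{-t}w)\,dt,\qquad\eta:=\tilde\zeta-Y(w).
$$

Then

$$
\dot\eta=A_L\eta+\tilde d_1-L\tilde d_2,\qquad\hat\zeta=z-\eta+(Z-Y)(w).\tag{13}
$$

Consider a full cycle on which $e=r$, and let it start at time $0$. Since $w(T)=w(0)$, the unknown term $(Z-Y)(w)$ cancels. During the act mode,

$$
\nu=(I-\exp(-AT))^{-1}\big((z-\eta)(T)-(z-\eta)(0)\big).\tag{14}
$$

If $\tilde d=0$, then $\nu$ equals $z(T)$ plus a linear function of $\eta(0)$. The cycle then maps

$$
(z,\eta)\mapsto\big(\Theta\exp(AT)z+N_T\eta,\ \exp(A_L(T+T_a))\eta\big),
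$$

where $|N_T|\le N$ for some $N\ge1$ independent of $T$. This map contracts the norm $|z|+4N|\eta|$ by the factor $3/4$.

In general, (11), (13) and (14) express $(z,\eta,e)$ over the cycle linearly in $(z(0),\eta(0),\tilde d)$, with bounds uniform in $T$. Thus, for a constant $M$,

$$
\sup|(z,\eta,e)|\le M\big(|(z,\eta)(0)|+\sup|\tilde d|\big).
$$

If $M\epsilon\le1/2$, then (11) gives $\sup|\tilde d|\le2M\epsilon|(z,\eta)(0)|$. For small $\epsilon$, every such cycle therefore contracts the same norm by $7/8$. Hence $(z,\eta,e)\to0$ exponentially and all states are ultimately bounded, uniformly on compact subsets of $\mathcal D$. This completes (b).

**4) Recurrent $W$.** Take $n_c=0$ and $u=0$ on $[0,2)$. At each integer $j\ge2$, choose $\theta_j\in[1,j/2]$ minimizing

$$
|w(j-\theta)-w(j)|+1/\theta .
$$

For each $i\ge1$, the open sets $\{w:|\phi_{-\theta}w-w|<1/i\}$, $\theta\ge i$, cover $W$. A finite subcover shows that the minimum is at most $2/i$ for all large $j$, whatever $w(0)$ is. Thus $\theta_j\to\infty$ uniformly. For $t\in[j,j+1)$, put $t':=t-\theta_j\in[j/2,j)$. Uniform continuity of the flow gives $w(t')-w(t)\to0$ uniformly.

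The signal $d(\sigma):=d(w(\sigma),x(\sigma))$, $\sigma\le j$, is determined by the past of $(y,u)$ through (1). On $[j,j+1)$, apply

$$
\hat Z(t):=\int_0^jG(t'-\sigma)d_1(\sigma)\,d\sigma,\qquad
u=K_1(\zeta-\hat Z)+K_2e-C\hat Z-d_2(t').
$$

This law is causal and gives complete solutions, which satisfy

$$
\begin{pmatrix}\dot z\\\dot e\end{pmatrix}
=A_K\begin{pmatrix}z\\e\end{pmatrix}
+\begin{pmatrix}\tilde d_1\\(C+K_1)(Z(w)-\hat Z)+d_2(t)-d_2(t')\end{pmatrix}.\tag{15}
$$

The forcing is bounded because $d$ is. Hence $\bar m:=\limsup_{t\to\infty}\sup|(z,e)(t)|$ is finite, where the supremum is over solutions from a given compact set. By (10),

$$
\hat Z(t)-Z(w(t'))=\int_0^jG(t'-\sigma)\tilde d_1(\sigma)\,d\sigma-\int_{\mathbb R\setminus[0,j]}G(t'-\sigma)d_1^*(w(\sigma))\,d\sigma .
$$

Both $t'$ and $j-t'$ tend uniformly to infinity. The second integral therefore tends uniformly to zero, and the first has uniform upper limit at most $\epsilon\|G\|_{L^1}\bar m$.

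Since $Z$ and $d^*$ are uniformly continuous, the forcing in (15) has uniform upper limit at most $M\epsilon\bar m$. As $A_K$ is Hurwitz, $\bar m\le M'\epsilon\bar m$. The constants $M,M'$ depend only on the nominal data, so $\bar m=0$ for small $\epsilon$. This completes (c). ∎

### C. Proof of Proposition 1

**1) A predictor.** Put

$$
Z(w):=-\int_0^\infty\exp(-t)p(\phi_tw)\,dt,\qquad g(w):=\int_0^1\exp(1-t)p(\phi_tw)\,dt .
$$

Then $\|Z\|_k\le1$, $\|g\|_k\le2$ and $Z(\phi_1w)=\exp(1)Z(w)+g(w)$. For $\gamma=(\gamma_l)_{l\ge1}\in[-2,2]^{\mathbb N}$, define

$$
Z_N(\gamma):=-\sum_{l=1}^N\exp(l-1-N)\gamma_l .
$$

Iterating the identity for $Z$ gives

$$
|Z_N(\gamma)-Z(\phi_{-N}w)|\le\exp(-N)+\max_{l\le N}|\gamma_l-g(\phi_{-l}w)|.\tag{16}
$$

Let $(Q_i)_{i\ge0}=(1,2,5,12,\dots)$ now be the denominators of the convergents of $\sqrt2$. They satisfy $2Q_i\le Q_{i+1}\le3Q_i$, and $\phi_{-Q_i}$ shifts only the second angle, by at most $1/Q_i$.

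Call $\gamma$ *$i$-accurate at $w$* if $|\gamma_l-g(\phi_{-l}w)|\le Q_i^{-k}$ for $l\le kQ_i$. This implies accuracy at every smaller index. Set

$$
\Pi_i(\gamma):=\sum_{r=1}^k(-1)^{r+1}\binom kr Z_{rQ_i}(\gamma).
$$

The $k$-th finite difference of $Z$ along $\phi_{-Q_i}$ is at most $Q_i^{-k}$ in absolute value. By (16), $i$-accuracy gives $|\Pi_i(\gamma)-Z(w)|\le MQ_i^{-k}$, with $M$ depending only on $k$. Define

$$
\Pi:=\Pi_0+\sum_{i\ge0}\operatorname{sat}_{2MQ_i^{-k}}(\Pi_{i+1}-\Pi_i).
$$

The series converges uniformly. If $\gamma$ is $i$-accurate, its first $i$ terms are unaffected by saturation, and therefore

$$
|\Pi(\gamma)-Z(w)|\le5MQ_i^{-k}.\tag{17}
$$

**2) The memory.** Represent $\gamma$ by a binary array through $\gamma_l=-2+4\sum_{r\ge1}\omega_{l,r}2^{-r}$. Enumerate the pairs $(l,r)$ so that each box

$$
\mathcal I_i:=\{(l,r):l\le kQ_i,\ r\le k\log_2Q_i+4\}
$$

is an initial segment. Its size $N_i$ satisfies $Q_i\le N_i=O(Q_i\log Q_i)$. Use the numbers $2\omega_{l,r}$, in this order, as the ternary digits of a point of the middle-third Cantor set.

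Two codes less than $3^{-N_i}$ apart agree on $\mathcal I_i$. Their values $\gamma_l$, $l\le kQ_i$, then differ by at most $Q_i^{-k}/2$.

**3) The regulator.** Choose $R\in\mathcal C^1([0,1])$ with $R(0)=R(1)=0$ and $\int_0^1\exp(-t)R(t)\,dt=-1$. The state is $(\tau,\chi,\nu,\eta)\in[0,1]\times\mathbb R^3$, and it flows according to

$$
\dot\tau=1,\quad\dot\chi=\chi+e,\quad\dot\nu=\dot\eta=0,\qquad
u\in-\zeta+R'(\tau)\nu-2\operatorname{Sgn}(e-R(\tau)\nu).
$$

At $\tau=1$, decode a point of the Cantor set nearest to $\eta$. Move each row $l$ of the array to row $l+1$, and insert a binary representation of $\operatorname{sat}_2(\zeta-\chi)$ as the first row. Let $\gamma^+$ and $\eta^+$ be the resulting sequence and code. Set

$$
\nu^+=\zeta-\Pi(\gamma^+),\qquad\chi^+=\zeta,\qquad\tau^+=0 .
$$

Solutions exist and can be prolonged indefinitely, as in Appendix B.

The term $w_1$ in (3) is bounded by one. Hence $|e-R(\tau)\nu|$, which is unchanged by jumps, decreases at rate at least one until it vanishes. The variable $z:=\zeta-Z(w)$ satisfies $\dot z=z+e$. Let $\varepsilon_j:=\Pi(\gamma^+)-Z(w)$ at the $j$-th jump, so that $\nu^+=z-\varepsilon_j$. At the next jump,

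$$
|z|\le\exp(1)\big(|\varepsilon_j|+\sup|e-R(\tau)\nu|\big),\tag{18}
$$

with the supremum taken between the two jumps.

From the second jump on, the inserted value is exactly $g(\phi_{-1}w)$. The memory is thus $i$-accurate at every jump from the $(kQ_i+1)$-th on. By (17) and (18), $z$, $\nu$ and $e$ tend to zero uniformly on compact sets of initial states. The other states are ultimately bounded. This proves regulation.

**4) The modulus.** By continuity, every point of $\Omega_p$ has $z=e=\nu=0$, has $\eta$ in the Cantor set, and satisfies

$$
\zeta-\chi=\int_0^\tau\exp(t)p(\phi_{-t}w)\,dt,\qquad\gamma_l=g(\phi_{-l-\tau}w)\quad(l\ge1).
$$

Start within a small distance $\delta$ of such a point. Let $i$ be the largest index with $2\delta<3^{-N_i}$. The array decoded at the first jump agrees with that of the point on $\mathcal I_i$.

The flow (6) is a translation and $g$ is Lipschitz. The changes in $w$ and $\tau$ therefore alter $g(\phi_{-l-\tau}w)$ by $O(\delta)$, uniformly in $l$. The first inserted value also has error $O(\delta)$, and later ones are exact. Since $\delta<3^{-Q_i}$, the memory is $i$-accurate at every jump when $\delta$ is small.

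Up to the first jump, $z$, $\nu$ and $e$ are $O(\delta)$, and $e-R(\tau)\nu$ remains $O(\delta)$ forever. Equations (17) and (18) now give $\sup|e|=O(Q_i^{-k})$.

Finally, maximality of $i$ gives $\lambda=O(N_{i+1})=O(Q_i\log Q_i)$, while $Q_i\le N_i\le\lambda$. Thus $1/Q_i=O(\log\lambda/\lambda)$, which proves the claim. ∎

**Remark 4.** Without restart, an irregular regulator can handle every continuous $p$ with $|p|\le1$ in this example. Store the finite list of samples collected so far through any injection into $[0,1]$. Start with the empty list, $\tau=0$ and $\chi=\zeta$. Replace $\Pi$ by $Z_{Q_i}$, where $Q_i$ is the largest denominator not exceeding the length of the list. By (16) and uniform continuity of $Z$, $\varepsilon_j\to0$ uniformly in $w(0)$, and (18) gives regulation.

## References

[1] M. Bin, D. Astolfi and L. Marconi, "About robustness of control systems embedding an internal model," *IEEE Trans. Autom. Control*, vol. 68, pp. 1306–1320, 2023. arXiv:2010.08794.

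[2] M. Bin, D. Astolfi, L. Marconi and L. Praly, "About robustness of internal model-based control for linear and nonlinear systems," *Proc. 57th IEEE Conf. Decision and Control*, pp. 5397–5402, 2018.

[3] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[4] E. J. Davison, "The robust control of a servomechanism problem for linear time-invariant multivariable systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[5] L. Marconi, L. Praly and A. Isidori, "Output stabilization via nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 45, 2007.

[6] J. Zha and Z. Zhang, "Robust output regulation of uncertain linear time-varying systems," arXiv:2601.17464, 2026.

[7] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[8] D. Astolfi, L. Praly and L. Marconi, "Nonlinear robust periodic output regulation of minimum phase systems," *Math. Control Signals Syst.*, vol. 34, 2022. arXiv:2109.06504.

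[9] J. W. Grizzle, M. D. Di Benedetto and F. Lamnabhi-Lagarrigue, "Necessary conditions for asymptotic tracking in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[10] S. Devasia, D. Chen and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[11] A. Isidori and C. I. Byrnes, "Output regulation of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[12] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[13] R. Goebel, R. G. Sanfelice and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton Univ. Press, 2012.

[14] V. Pyragas and K. Pyragas, "Act-and-wait time-delayed feedback control of nonautonomous systems," *Phys. Rev. E*, vol. 94, 2016.

[15] S. Hara, Y. Yamamoto, T. Omata and M. Nakano, "Repetitive control system: A new type servo system for periodic exogenous signals," *IEEE Trans. Autom. Control*, vol. 33, 1988.

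[16] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[17] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 5th ed. Oxford Univ. Press, 1979.

[18] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.
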